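\documentclass[journal]{IEEEtran}

\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\pE}{\widetilde{\mathbb{E}}}

\begin{document}

\title{ByRSE: Byzantine-resilient Server Emulation on Every Network That Supports Local Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized learning algorithms commonly defend against Byzantine failures by having each node discard the most extreme values it receives. This local screening gives approximate consensus when the network satisfies a reduced-graph condition. This paper shows that the same condition gives much more. Each node may have $b$ Byzantine neighbors, the topology is unknown, and no cryptography is used. First, \emph{exact} consensus in finite time is possible on a directed, anonymous network if and only if the condition holds. Second, every undirected network that satisfies the condition can emulate a trusted parameter server, with a client list of the smallest possible worst-case size. The cost is exponential in general, and this is unavoidable. Third, the emulation runs in deterministic polynomial time once the algebraic connectivity of the nonfaulty nodes exceeds $2b$, and this threshold is sharp. The results determine the effective sample size of high-dimensional learning on these networks. They also give the dimension-free statistical rate of server-based learning in polynomial time, even with neighborhoods of constant size.
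\end{abstract}

\begin{IEEEkeywords}
Byzantine failure, consensus, decentralized learning, parameter server, semidefinite programming
\end{IEEEkeywords}

\section{Introduction}
A model can be learned from data spread over a network either with a parameter server, which every node can reach, or in a decentralized manner, in which nodes talk only to their neighbors. The difference matters most when some nodes are Byzantine~\cite{LSP}. A server sees all reports, knows who sent each one, and gives everybody the same answer. A node of a sparse network sees a handful of reports, and a neighbor who claims to relay a thousand more may have invented them.

Yang and Bajwa~\cite{ByRDiE} showed that high-dimensional learning is nevertheless possible without a server. Their algorithm, ByRDiE, applies local screening to one coordinate at a time, under a condition on the \emph{reduced graphs} of the network. Their paper leaves three questions. They remark that the condition seems unavoidable for screening; is it needed by other algorithms too? They note that server-based guarantees rely on the server's links to all nodes; can these guarantees be recovered without those links? Finally, they place the effective sample size somewhere between that of one node and that of all nonfaulty nodes; what is the best possible value? This paper answers the three questions.

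\subsection{Related Works}
The reduced-graph condition characterizes the networks on which memoryless iterations reach approximate consensus~\cite{VTL,TVgen}; see also~\cite{LeBlanc}. It underlies ByRDiE and its successor BRIDGE~\cite{BRIDGE}. Another line of work uses spectral conditions~\cite{He,Gaucher}. For algebraic connectivity $\mu$, Gaucher et al.~\cite{Gaucher} show that robust gossip can fail when $\mu\le 2b$, and they give an implementable rule for $\mu>4b$. All these methods give approximate consensus. With a server, one can also track clients over time~\cite{Alistarh} and filter all gradients jointly~\cite{SuXu,Zhu}, which removes the dimension from the error caused by the attack.

Exact consensus on incomplete graphs is understood when the total number of faults is below the connectivity~\cite{Dolev}, when a directed topology is known~\cite{TVexact}, and when messages are authenticated~\cite{VT26}. Okun and Barak~\cite{OB} treat anonymous complete graphs. Almost-everywhere protocols tolerate many faults on known networks with strong expansion~\cite{DPPU,Upfal,BM}, and $o(M/\log M)$ faults on unknown $M$-node expanders~\cite{ADP}. SybilLimit~\cite{Sybil} bounds the number of false identities in fast-mixing graphs by means of public keys. Closest to our model is the work on broadcast from a nonfaulty source under locally bounded faults~\cite{PP,PPS}, from which we take the requirement that a protocol be safe on every network.

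We use several earlier ideas: the amortized midpoint rule~\cite{CFN}, thresholds that rise with time~\cite{DFFLS,OB}, non-branching levels of history trees~\cite{DV}, and covering arguments~\cite{FLM}. Our decoders are moment relaxations~\cite{Lasserre}, in the spirit of the algorithm for unique games on expanders~\cite{Arora}.

\subsection{Our Contributions}
Our main finding is that approximate consensus, exact consensus, and (on undirected networks) a trusted server are all available under one topological condition. No expansion is needed.

Theorem~\ref{thm:consensus} shows that the condition of~\cite{ByRDiE} is necessary and sufficient for exact consensus under locally bounded faults, among all protocols that do not know the topology. The new ingredient is an alarm that the adversary cannot suppress and can forge only a bounded number of times. Theorem~\ref{thm:server} turns exact consensus into a server whose clients keep their identities over time. Theorem~\ref{thm:poly} does so in polynomial time whenever $\mu>2b$. Theorem~\ref{thm:limits} gives the matching impossibility results, and Theorem~\ref{thm:learn} draws the consequences for learning.

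These results concern what is achievable. Our polynomials have high degree, and we do not claim that the protocols are practical.

\subsection{Notation and Organization}
We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $e(X,Y)$ for the number of links between disjoint sets $X$ and $Y$. The letters $c,C,C_1$ denote absolute positive constants. Section~\ref{sec:problem} formulates the problem, Section~\ref{sec:main} presents the protocols and their guarantees, and Section~\ref{sec:conclusion} concludes. Proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}
The network is a static directed graph that operates in synchronous rounds. Parallel links are allowed and loops are not. The nonfaulty nodes form a set $J'$ of size $n$, with $2\le n\le M$. Node $v$ receives messages through $d_v\le\Delta$ numbered \emph{ports}, one for each incoming link. In an \emph{undirected} network, each link joins two ports and carries messages both ways.

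\subsection{Byzantine Failure Model}
A port of a nonfaulty node is \emph{good} if its sender is nonfaulty, and \emph{bad} otherwise. Each nonfaulty node has at most $b$ bad ports, where $1\le b\le\Delta$, and $\beta$ denotes the total number of bad ports. This includes the model of~\cite{ByRDiE}, which has $b$ Byzantine nodes in all. The messages on bad ports are chosen by an adversary that knows all inputs and has unlimited computing power. Missing or malformed messages are replaced by a default value. The nodes know $M$, $\Delta$, and $b$, but not the graph.

\begin{definition}
A nonempty set $X\subseteq J'$ is \emph{closed} if each of its nodes has at most $b$ incoming links from $J'\setminus X$. The size of a smallest closed set is denoted by $q$.
\end{definition}

\begin{assumption}\label{as:graph}
Any two closed sets intersect.
\end{assumption}

A reduced graph is obtained from the graph on $J'$ by deleting up to $b$ incoming links at each node. Its source components, meaning its strongly connected components without incoming links, are closed. Conversely, disjoint closed sets can be cut off in a single reduced graph. Hence Assumption~\ref{as:graph} says that every reduced graph has exactly one source component, and $q$ is the least size of such a component. This is Assumption~3 of~\cite{ByRDiE} without its requirement that $q\ge b+1$.

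\subsection{Problem Statement}
\begin{definition}[Exact consensus]
Each nonfaulty node starts with a bit and must output a bit in finite time. A protocol is \emph{valid} if, on every network within the bounds $M,\Delta,b$, a bit held by all nonfaulty nodes is output by all of them. It \emph{reaches consensus} on a network if all nonfaulty outputs coincide there, for all inputs and attacks.
\end{definition}

For the second task, the network is undirected and the nonfaulty nodes have distinct names of $O(\log M)$ bits. Names are not authenticated, so the adversary can copy them or invent new ones.

\begin{definition}[Server emulation]
In a \emph{setup} phase, all nonfaulty nodes output the same finite set $S$, called the \emph{roster}. Each learns an entry of its own, so that we may regard $J'$ as a subset of $S$. Any number of \emph{uploads} follow. In an upload, each $j\in J'$ holds a message $m_j$ of a common length, and all nonfaulty nodes output the same vector $(\widehat m_a)_{a\in S}$, with $\widehat m_j=m_j$ for every $j\in J'$.
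\end{definition}

After an upload, every node can compute the reply of a deterministic server by itself. Thus any deterministic server algorithm runs unchanged, with the \emph{fictitious clients} $S\setminus J'$ in the role of its Byzantine clients.

The third task is learning. Each $j\in J'$ holds $N$ i.i.d.\ samples $z$, which define its empirical risk $\widehat f_j$. The goal is the minimizer $w^*\in\mathbb R^P$ of $\mathbb E[f(w,z)]$.

\begin{assumption}\label{as:loss}
Each $f(\cdot,z)$ is $\lambda$-strongly convex with an $L$-Lipschitz gradient, and $\|w^*\|\le R$. The vector $\nabla f(w^*,z)$ has mean zero and covariance at most $\sigma^2I$. These constants are known.
\end{assumption}

\section{Byzantine-resilient Server Emulation}\label{sec:main}
We call our construction ByRSE. All its decisions are made by two subroutines that exchange only scalars.

\subsection{Algorithmic Details}
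\emph{Screening.} Each node holds an integer $x_v$. In each of the $M$ rounds of \textsc{Up}, every node sends its value and then replaces it by the $(b+1)$-th largest value received, if that exists and is larger. \textsc{Down} is the mirror image. \textsc{Halve} runs both from the same starting values and returns the average of the two results, rounded down. The \emph{spread} of $x$ is $\max_{J'}x-\min_{J'}x$.

\begin{lemma}\label{lem:screen}
(a) On every network, these operations keep the nonfaulty values within their initial range. Under Assumption~\ref{as:graph}, (b) \textsc{Halve} reduces a spread $s$ to at most $\lceil s/2\rceil$, and (c) if $x$ equals $\alpha$ on a source component of the graph on $J'$, then \textsc{Up} followed by \textsc{Down} returns $\alpha$ at every nonfaulty node.
\end{lemma}

\emph{Alarm.} Screening is designed to ignore a lone voice, but exact consensus requires that one be heard. The alarm has integer parameters $t$ and $Z$. A \emph{session} is a sequence of \emph{epochs} of $t$ rounds each, and a nonfaulty node \emph{rings} in at most one epoch of a session. At the start of an epoch, node $v$ sets $z_v^0=Z$ if it rings and $z_v^0=0$ otherwise. In round $i=0,\dots,t-1$, it sends $z_v^i$ and computes
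\begin{equation}\label{eq:alarm}
z_v^{i+1}=\Big\lfloor\Big(1-\frac{d_v}{3\Delta}\Big)z_v^i+\frac1{3\Delta}\sum_{p=1}^{d_v}\widehat z_{v,p}^{\,i}\Big\rfloor .
\end{equation}
Here $\widehat z_{v,p}^{\,i}$ is the nonnegative integer received on port $p$. It is replaced by zero if it would raise above $Z$ the total accepted on that port, in round $i$, over the epochs of the session. Node $v$ \emph{hears} the alarm if $z_v^t\ge1$. An epoch is \emph{noisy} if some nonfaulty node hears the alarm. We put $Q:=MZ$ and use one of two settings:
\begin{align}
t&=D, & Z&=(D+1)(3\Delta)^D;\label{eq:general}\\
t&=\lceil(3\Delta/\mu)\ln(2M)\rceil, & Z&=8M^2(t+1).\label{eq:spectral}
\end{align}
Let $\Lambda$ be the Laplacian of the graph on $J'$ when that graph is undirected. Its second smallest eigenvalue $\lambda_2(\Lambda)$ is the algebraic connectivity.

\begin{lemma}\label{lem:alarm}
(a) On every network, a session has at most $Q$ noisy epochs. (b) Every ring of a nonfaulty node is heard by all nonfaulty nodes under \eqref{eq:general} if the graph on $J'$ is strongly connected with diameter at most $D$. The same holds under \eqref{eq:spectral} if the network is undirected and $\lambda_2(\Lambda)\ge\mu>2b$.
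\end{lemma}

\begin{algorithm}[t]
\caption{\textsc{Agree}, as run by node $v$}\label{alg:agree}
\begin{algorithmic}[1]
\State $x_v\gets0$ if the input is $1$, and $x_v\gets-(Q+1)$ otherwise
\State Apply \textsc{Halve} $\lceil\log_2(Q+1)\rceil$ times
\For{epochs $1,\dots,2Q+2$ of a new alarm session}
\State Ring if $x_v\ge0$ and $v$ has not rung before
\State $x_v\gets x_v+1$ if $v$ hears the alarm, else $x_v\gets x_v-1$
\State Apply \textsc{Halve} twice
\EndFor
\State $y_v\gets1$ if $v$ has rung, and $y_v\gets0$ otherwise
\State Apply \textsc{Up} and then \textsc{Down} to $y$, and output $y_v$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees: Consensus}
Algorithm~\ref{alg:agree} combines the subroutines. Screening keeps all counters within one unit of each other. If one node reaches zero, its ring supplies the missing unit to the rest. The adversary can keep the counters near zero only by forging alarms, and it eventually runs out of them.

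\begin{theorem}[Exact Consensus]\label{thm:consensus}
(i) \textsc{Agree} is deterministic and valid, and it uses no names. It takes $\mathcal O(Q(M+t))$ rounds with messages of $\mathcal O(\log Q)$ bits. With \eqref{eq:general} and $D=M$, it reaches consensus on every directed network that satisfies Assumption~\ref{as:graph}.

(ii) Consider a network that violates Assumption~\ref{as:graph} and respects the bounds $M,\Delta$ with its Byzantine nodes included. No valid protocol reaches consensus on it, even with names and unlimited communication.
\end{theorem}

The proof is given in Appendix~\ref{app:consensus}. It shows that $D$ may be any bound on the diameter of the source component. The running time is then polynomial whenever $(3\Delta)^D$ is, as for the dense random graphs in the experiments of~\cite{ByRDiE}. Part (ii) uses the fact that faults are bounded per neighborhood. It makes no claim about protocols that rely on a bound on their total number.

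\subsection{Theoretical Guarantees: Server Emulation}
Exact consensus lets the nodes of an undirected network draw a common map. A \emph{port graph} is a graph whose vertices have numbered ports, with some ports of distinct vertices linked in pairs.

\begin{lemma}[Map]\label{lem:map}
Let an undirected network satisfy Assumption~\ref{as:graph} and one of the hypotheses of Lemma~\ref{lem:alarm}(b). Let each nonfaulty node hold a payload of $\ell$ bits. In time polynomial in $Q$, $\Delta$, and $\ell$, the nonfaulty nodes compute the same port graph $\Gamma$ on at most $Q$ vertices, each carrying a name and a payload. Every nonfaulty node knows a vertex of its own, which has its name, payload, and number of ports. Every link between nonfaulty nodes appears in $\Gamma$ with the correct port numbers.
\end{lemma}

The rest of the map may be fiction. Let $\mathcal C$ be a class of named undirected networks that is known to contain the true one. It may simply consist of all networks that satisfy Assumption~\ref{as:graph}. A \emph{candidate} in $\Gamma$ is a set of vertices, together with some links among them, that becomes a member of $\mathcal C$ when all other ports of these vertices are declared bad. The roster is the union of all candidates that are connected to a node's own vertex through a chain of intersecting candidates.

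\begin{theorem}[Server Emulation]\label{thm:server}
Let all members of $\mathcal C$ satisfy Assumption~\ref{as:graph}. A deterministic protocol emulates a server on every member of $\mathcal C$, with the following guarantees.

(i) The nodes know a common family $\mathcal H$ of subsets of $S$ such that $J'\in\mathcal H$, any two members of $\mathcal H$ intersect, and $|H\cap J'|\ge q$ for every $H\in\mathcal H$.

(ii) Suppose there is $h>b$ such that every member of $\mathcal C$ has $e(X,J'\setminus X)\ge h|X|$ whenever $|X|\le n/2$. Then $|S\setminus J'|\le\beta/(h-b)$.

Apart from tests of membership in $\mathcal C$, the running time is $2^{\mathrm{poly}(M,\Delta)}$ times a polynomial in the message length.
\end{theorem}

The proof is given in Appendix~\ref{app:server}. Property (i) says that no two possible sets of fictitious clients cover the roster. This is the standard generalization of an honest majority~\cite{HM}.

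\subsection{Theoretical Guarantees: Polynomial Time}
The protocol of Theorem~\ref{thm:server} is slow for two reasons. The map can be exponentially large, and it is searched exhaustively. Setting \eqref{eq:spectral} removes the first obstacle, and two semidefinite programs remove the second.

\begin{theorem}[Efficient Emulation]\label{thm:poly}
Let a rational number $\mu>2b$ be given. A deterministic protocol emulates a server on every undirected network with $\lambda_2(\Lambda)\ge\mu$, and its roster satisfies
\begin{equation}
|S\setminus J'|\le 4\beta/\mu .
\end{equation}
Its rounds, communication, and local computation are polynomial in $M$, $\Delta$, the message length, and the bit length of $\mu$.
\end{theorem}

The proof is given in Appendix~\ref{app:poly}. The bound on the roster does not deteriorate as $\mu$ approaches $2b$. On a complete graph we have $\lambda_2(\Lambda)=n$, so the hypothesis is the classical requirement that fewer than a third of the nodes be Byzantine.

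\subsection{Can the Guarantees Be Improved?}
\begin{theorem}[Limits of Emulation]\label{thm:limits}
The following hold for deterministic protocols, whatever their running time.

(i) For every class $\mathcal C$ as in Theorem~\ref{thm:server}, no emulation has a smaller worst-case roster than the one constructed there.

(ii) Let $b=1$ and $\Delta\ge6$. Every emulation that works on all networks satisfying Assumption~\ref{as:graph} has an execution with $|S|\ge2^{\lfloor M/3\rfloor}$.

(iii) Let $G_0$ be any graph with algebraic connectivity at least $2b$, at most $M/2$ vertices, and degrees at most $\Delta-2b$. If such a graph exists, then no protocol emulates a server on all networks with $\lambda_2(\Lambda)\ge2b$.
\end{theorem}

The proof is given in Appendix~\ref{app:limits}. Thus exponential cost is necessary in Theorem~\ref{thm:server}, and the threshold in Theorem~\ref{thm:poly} is exact.

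\subsection{Theoretical Guarantees: Statistical Convergence}
Real numbers are uploaded to finite precision. The resulting error can be made arbitrarily small, and we omit it.

\begin{theorem}[Learning Rates]\label{thm:learn}
Let the network be undirected, let Assumption~\ref{as:loss} hold, and let $0<\delta<1$.

(i) Let Assumption~\ref{as:graph} hold and let $\nabla f(w^*,z)$ be $\sigma$-sub-Gaussian. All nonfaulty nodes can output the same $\widehat w$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:rate1}
\|\widehat w-w^*\|^2\le\frac{C\sigma^2}{\lambda^2}\cdot\frac{P+q\log(en/q)+\log(1/\delta)}{qN}.
\end{equation}

(ii) Fix any graph on $J'$ with degrees at most $\Delta-b$, and let $R$ be large enough. For every algorithm, there is a way to attach Byzantine nodes and a Gaussian problem such that some nonfaulty node has squared error at least $\sigma^2P/(16\lambda^2qN)$ with probability at least $1/5$.

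(iii) Let $\lambda_2(\Lambda)\ge\mu>2b$, and let the nodes know $\gamma$ such that
\[
\frac{4\beta/\mu+\log(2/\delta)}{n}\le\gamma\le\frac{c\lambda^2}{L^2}.
\]
After $r$ uploads of one gradient per node, in polynomial time, all nonfaulty nodes hold the same $w_r$. With probability at least $1-\delta$,
\begin{equation}\label{eq:rate2}
\|w_r-w^*\|\le\Big(1-\frac{\lambda}{2L}\Big)^rR+\frac{C\sigma}{\lambda}\sqrt{\frac{P}{nN}+\frac{\gamma}{N}} .
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:learn}. Since $q\log(en/q)\le n$, parts (i) and (ii) match for constant $\delta$ when $P\ge n$. In this high-dimensional regime, the best effective sample size that can be guaranteed on a given nonfaulty graph is $\Theta(qN)$. It is set by the size of the source component that appears in the assumption of~\cite{ByRDiE}.

In part (iii), the attack enters through $\beta/n$, the \emph{average} number of Byzantine neighbors, and this term is not multiplied by the dimension. The rate is the optimal one for a real server with a fraction $\gamma$ of Byzantine clients~\cite{Zhu}. It holds for every $N\ge1$, and the degrees may stay constant while $P$ grows.

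\section{Conclusion}\label{sec:conclusion}
The reduced-graph condition was introduced to analyze a simple iteration. We have shown that it is the exact condition for consensus in unknown networks with locally bounded faults, and that on undirected networks it already provides a trusted server. The server is efficient above a sharp spectral threshold. We do not know whether consensus alone, to which Theorem~\ref{thm:limits}(ii) does not apply, can be reached in polynomial time under Assumption~\ref{as:graph}. Our protocols also depend on synchronous rounds and a fixed set of bad ports.

\appendices

\section{Proofs of Lemmas~\ref{lem:screen} and~\ref{lem:alarm} and Theorem~\ref{thm:consensus}}\label{app:consensus}

\emph{Proof of Lemma~\ref{lem:screen}.} At most $b$ ports are bad, so the $(b+1)$-th largest value received is at most the largest nonfaulty value. This and its mirror image give (a).

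Suppose that $\{v:x_v<\alpha\}$ contains no closed set. During \textsc{Up}, this set can only shrink. While it is nonempty it is not closed, so one of its nodes has $b+1$ good ports carrying values at least $\alpha$, and that node leaves it. Hence \textsc{Up} returns at least $\alpha$ everywhere. Likewise, \textsc{Down} returns at most $\alpha$ everywhere if $\{v:x_v>\alpha\}$ contains no closed set.

For (b), let $\alpha$ be the least value such that $\{v:x_v\le\alpha\}$ contains a closed set. By minimality and Assumption~\ref{as:graph}, both observations apply. Thus the sum of the two results lies in $[\min x+\alpha,\max x+\alpha]$ at every node, which proves (b).

For (c), the source component receives nothing from other nonfaulty nodes, so by (a) it keeps the value $\alpha$. It is closed, so no closed set avoids it. Hence \textsc{Up} brings all values to at least $\alpha$, and \textsc{Down} then brings them to exactly $\alpha$.\qed

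\emph{Proof of Lemma~\ref{lem:alarm}.} We claim that the sum of $z_v^i$ over a session is at most $Z$, for all $v\in J'$ and all $i$. This holds for $i=0$ because $v$ rings at most once. It passes from $i$ to $i+1$ because \eqref{eq:alarm} is at most a convex combination of quantities whose sums are at most $Z$. Thus each node hears the alarm in at most $Z$ epochs, which proves (a).

The claim also shows that values on good ports are never replaced. Let $W$ be the substochastic matrix on $J'$ with diagonal entries $1-d_v/(3\Delta)$ and weight $1/(3\Delta)$ on each link. Then $z^{i+1}\ge Wz^i-\mathbf 1$, so a ring of $u$ gives $z_v^t\ge Z[W^t]_{vu}-t$. It suffices to show that $[W^t]_{vu}\ge(t+1)/Z$. Under \eqref{eq:general}, a shortest path padded with diagonal steps gives $[W^D]_{vu}\ge(3\Delta)^{-D}$.

Under \eqref{eq:spectral}, we have entrywise
\[
W\ge\Big(1-\frac b{3\Delta}\Big)\Big(I-\frac{\Lambda}{3\Delta-b}\Big)\ge0 .
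\]
The second factor is symmetric and stochastic, and its eigenvalues on $\mathbf 1^\perp$ lie in $[0,1-\mu/(3\Delta)]$. The entries of its $t$-th power are therefore at least $1/n-e^{-\mu t/(3\Delta)}\ge1/(2M)$. Since $b\le\Delta$ and $b<\mu/2$,
\[
\Big(1-\frac b{3\Delta}\Big)^t\ge e^{-bt/(2\Delta)}\ge e^{-1/2}(2M)^{-3/4}\ge\frac1{4M}.
\]
Hence $[W^t]_{vu}\ge1/(8M^2)$.\qed

\emph{Proof of Theorem~\ref{thm:consensus}(i).} By Lemma~\ref{lem:screen}(a), the largest nonfaulty counter rises by at most one in a noisy epoch and falls by at least one in any other epoch. If all inputs are $0$, the counters never exceed $-(Q+1)+Q$, and nobody rings. If all inputs are $1$, everybody rings in the first epoch. The last line of the algorithm preserves a common value, so the protocol is valid on every network.

Now let Assumption~\ref{as:graph} hold, and suppose first that the graph on $J'$ is strongly connected. The spread is at most one at the start of every epoch. Indeed, this holds after line~2, an epoch raises the spread to at most three, and two calls of \textsc{Halve} restore it. At the start of the last epoch, all counters are at most $Q-(Q+1)<0$, so nobody rings in that epoch.

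Suppose some nonfaulty node rings. Its counter is at least $0$, so all counters are at least $-1$. Everybody hears the alarm, so all counters become at least $0$, and \textsc{Halve} keeps them so. There is a next epoch, and by its end every node has rung. Thus all $y_v$ are equal.

In general, the source component is a network in its own right, and it satisfies Assumption~\ref{as:graph} because its closed sets are closed in $J'$. By the above, $y$ is constant on it, and Lemma~\ref{lem:screen}(c) completes the proof.\qed

\emph{Proof of Theorem~\ref{thm:consensus}(ii).} Let $X_0,X_1$ be disjoint closed sets, and let $F$ be the set of Byzantine nodes. For $i\in\{0,1\}$, form a network $G_i$ by deleting the links that enter $F$ from outside $X_i$ and declaring $X_i\cup F$ to be the nonfaulty set. In $G_i$, the nodes of $X_i$ have at most $b$ bad ports and the nodes of $F$ have none.

In the original network, give input $i$ to $X_i$. For each $i$, the adversary runs the protocol on a private copy of $F$, with input $i$ and the ports of $G_i$, and lets this copy talk to $X_i$. Together, $X_i$ and this copy form an execution on $G_i$ in which every nonfaulty input is $i$. By validity, $X_i$ outputs $i$, so consensus fails.\qed

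\section{Proofs of Lemma~\ref{lem:map} and Theorem~\ref{thm:server}}\label{app:server}

\emph{Proof of Lemma~\ref{lem:map}.} Every ring is heard by all, so \textsc{Agree} reaches consensus by the preceding proof. We first show how the nodes can \emph{post} strings of a common length. This means computing a common set of at most $Q$ strings that includes all nonfaulty ones.

Suppose they have such a set for the prefixes of length $i$. They open an alarm session with one epoch for each one-bit extension of a listed prefix, and each node rings in the epoch of its own prefix. For each extension, they then run \textsc{Agree} on the bit ``I heard the alarm'' and keep the extension if the result is $1$. By validity, all nonfaulty prefixes are kept and every kept prefix had a noisy epoch. Hence at most $Q$ are kept.

The nodes now post their names and payloads, which gives a set $\mathcal B_0$. For $s=0,\dots,Q-1$, they do the following. A node whose entry has index $a$ in $\mathcal B_s$ sends the pair $(a,p)$ through each port $p$. It then posts $a$ together with the list of pairs it received, ordered by port. After malformed entries are removed, this gives $\mathcal B_{s+1}$. We call $a$ the parent of the new entry. Distinct nonfaulty nodes have distinct entries at every stage.

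Let $V_s\subseteq\mathcal B_s$ consist of the ancestors of the entries of $\mathcal B_Q$. The parent map sends $V_{s+1}$ onto $V_s$, so
\[
1\le|V_0|\le\dots\le|V_Q|\le Q .
\]
Take the first $s$ with $|V_s|=|V_{s+1}|$. Each $a\in V_s$ then has exactly one child in $V_{s+1}$. For the entry of a nonfaulty node, this child is the node's own next entry.

Let $\Gamma$ have vertex set $V_s$. A vertex takes its name and payload from its ancestor in $\mathcal B_0$, and its ports from the list in its child. For $a\ne a'$, link $(a,p)$ with $(a',p')$ if each of these ports lists the other. Every link between nonfaulty nodes passes this test.\qed

\emph{Proof of Theorem~\ref{thm:server}: setup.} The network is connected by Assumption~\ref{as:graph}. Compute a map $\Gamma$ with empty payloads, using \eqref{eq:general} with $D=M$, and identify the nonfaulty nodes with their vertices. Then $J'$ is a candidate. Let $\mathcal H$ consist of the vertex sets of the candidates joined to $J'$ by chains of intersecting candidates, and let $S=\bigcup\mathcal H$. Each node finds the same $\mathcal H$ by starting from its own vertex.

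Suppose a chain $H_0,\dots,H_k$ has $H_0\cap H_k=\emptyset$. Give value $0$ to $H_0$ and value $k+2$ to all other vertices, and run \textsc{Halve} repeatedly at every vertex of $\Gamma$. Each candidate sees a legitimate execution on a member of $\mathcal C$. By Lemma~\ref{lem:screen}, the values on $H_0$ and $H_k$ never change, while the spread on each $H_i$ falls to at most one. This is impossible, so any two members of $\mathcal H$ intersect. Moreover, $H\cap H'$ is closed in $H$, because a vertex of $H'$ has at most $b$ links leaving $H'$. This proves (i).

For (ii), start with $U=J'$ and add the members $H$ of $\mathcal H$ one at a time. The set $H\cap J'$ is closed in $H$ and $h>b$, so it contains more than half of $H$. Thus $X=H\setminus U$ has at least $h|X|$ links to $U$, and it has at most $b|X|$ links leaving $H$. Adding $X$ to $U$ lowers the number of links leaving $U$ by at least $(h-b)|X|$. This number is initially at most $\beta$, which proves (ii).

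\emph{Uploads.} Compute a new map $\Gamma'$, in which the payload of a node is its vertex of $\Gamma$ together with its message. Let $\pi(a)$ be the vertex of $\Gamma$ claimed by a vertex $a$ of $\Gamma'$. Delete $a$ if its payload is malformed or its number of ports differs from that of $\pi(a)$. Delete a link between $(a,p)$ and $(a',p')$ unless $\Gamma$ links $(\pi(a),p)$ with $(\pi(a'),p')$. The \emph{true} vertices, which belong to the nonfaulty nodes, survive along with their good links.

Call any other vertex $a$ with $\pi(a)=u\in J'$ an \emph{impostor} of $u$. Let port $p$ of $u$ be good and lead to port $p'$ of $w$. Then the following holds in $\Gamma'$.
\begin{itemize}
\item[($*$)] Port $p$ of the true vertex of $u$ is linked to the true vertex of $w$. Port $p$ of an impostor of $u$, if linked at all, is linked to an impostor of $w$.
\end{itemize}
For the second statement, note that the link must end at port $p'$ of a vertex that claims to be $w$, and this port of the true vertex is taken.

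A \emph{section} is a set $T$ of at most $M$ vertices of $\Gamma'$ on which $\pi$ is injective, and in which each vertex has at most $b$ ports not linked into $T$. The true vertices form a section. Given a section $T$, let $X_0\subseteq J'$ be the nodes whose true vertex is in $T$, and let $X_1\subseteq J'$ be those with an impostor in $T$. These sets are disjoint, and by ($*$) each is closed or empty. By Assumption~\ref{as:graph}, no section contains both a true vertex and an impostor.

A node votes for $a$ if some section contains both $a$ and the node's true vertex. The nodes run \textsc{Agree} on each vote. By validity, all true vertices are approved and no impostor is. The entry for a member of $S$ is the message of the first approved vertex that claims to be it, or a default if there is none. The stated running time follows because candidates and sections have at most $M$ of the at most $Q$ vertices.\qed

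\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}
A closed set $X$ satisfies $\mu|X|(1-|X|/n)\le b|X|$, so $|X|>n/2$. Hence Assumption~\ref{as:graph} holds, and with \eqref{eq:spectral} both \textsc{Agree} and the map take polynomial time. It remains to replace the two exhaustive searches.

Given a port graph with vertex set $V$, introduce variables $x_a$, $a\in V$, with $x_a^2=x_a$. Let $x_{a,p}$ be the variable of the vertex linked to port $p$ of $a$, or zero if there is none. We seek a linear functional $\pE$ on polynomials of degree at most four that gives every monomial a value in $[0,1]$. For every product $g$ of one or two variables, all $a,a'\in V$, and every affine function $\xi$ of $x$, we require
\begin{align}
\pE[g\,\xi^2]&\ge0,\label{P1}\\
\pE[g\,x_a(1-x_{a'})]&\ge0,\label{P2}\\
\pE\Big[g\,x_a\sum_p(1-x_{a,p})\Big]&\le b\,\pE[g\,x_a].\label{P3}
\end{align}
To decide its vote on a vertex $a_0$, a node with own vertex $v$ also requires $\pE[x_vx_{a_0}]=1$ and one further family of constraints, given below. It votes for $a_0$ if the program is feasible, and the nodes run \textsc{Agree} on the votes.

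\emph{Setup.} The graph is $\Gamma$. For every antisymmetric matrix $\Omega$, with $\phi=\Omega x$, we require
\begin{equation}\label{P4}
\pE\Big[\sum_{\text{links }aa'}x_ax_{a'}(\phi_a-\phi_{a'})^2\Big]\ge\mu\,\pE\Big[\sum_ax_a\phi_a^2\Big].
\end{equation}
Evaluation at the indicator of $J'$ satisfies \eqref{P1}--\eqref{P3}. It satisfies \eqref{P4} because $\sum_{a\in J'}\phi_a=x^T\Omega x=0$. Thus every vertex of $J'$ is approved. We let $S$ be the set of approved vertices.

For the analysis, choose $U\supseteq J'$ to minimize
\[
\Psi(U):=e(U,V\setminus U)+e(J',V\setminus U)+\tfrac\mu2|U| .
\]
Comparison with $J'$ gives $|U\setminus J'|\le4\beta/\mu$. Put $O=V\setminus U$. It suffices to show that the program is infeasible when $v\in J'$ and $a_0\in O$.

For $X\subseteq O$, the inequality $\Psi(U\cup X)\ge\Psi(U)$ reads
\[
e(X,U)+e(X,J')\le e(X,O\setminus X)+\tfrac\mu2|X| .
\]
Integrating over the level sets of a nonnegative vector $y$ on $O$ gives
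\begin{multline}\label{eq:level}
\sum_{a\in O}y_a\big(e(\{a\},U)+e(\{a\},J')\big)\\
\le\sum_{\text{links }aa'\text{ in }O}|y_a-y_{a'}|+\frac\mu2\sum_{a\in O}y_a .
\end{multline}
Let $A=\sum_{a\in J'}x_a$ and $B=\sum_{a\in O}x_a$. Let $E_1$, $E_2$, and $E_3$ be the sums of $x_ax_{a'}$ over the links leaving $J'$, the links leaving $U$, and the links between $J'$ and $O$, respectively.

Take $y_a=\pE[A^2x_a]$. The left side of \eqref{eq:level} is at least $\pE[A^2(E_2+E_3)]$ by \eqref{P2}. Also by \eqref{P2},
\[
|y_a-y_{a'}|\le\pE[A^2x_a(1-x_{a'})]+\pE[A^2x_{a'}(1-x_a)],
\]
and by \eqref{P3} the sum of these terms is at most $b\sum_{a\in O}y_a$. Therefore
\begin{equation}\label{eq:outer}
\pE[A^2(E_2+E_3)]\le(b+\mu/2)\,\pE[A^2B].
\end{equation}
Each vertex of $J'$ has at most $b$ links leaving $J'$, so \eqref{P2} gives
\begin{equation}\label{eq:inner}
\pE[B^2(E_1+E_3)]\le2b\,\pE[AB^2].
\end{equation}
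Now apply \eqref{P4} with $\Omega=\mathbf 1_O\mathbf 1_{J'}^T-\mathbf 1_{J'}\mathbf 1_O^T$. Then $\phi$ equals $A$ on $O$, equals $-B$ on $J'$, and vanishes elsewhere. We obtain
\begin{align*}
\mu\,\pE[AB(A+B)]&\le\pE[B^2E_1+A^2E_2+2ABE_3]\\
&\le\pE[B^2(E_1+E_3)+A^2(E_2+E_3)]\\
&\le(b+\mu/2)\,\pE[AB(A+B)].
\end{align*}
The second line uses \eqref{P1} with $\xi=A-B$. The third uses \eqref{eq:outer}, \eqref{eq:inner}, and $b<\mu/2$. Since $\pE[AB(A+B)]\ge\pE[x_vx_{a_0}]=1$, this contradicts $\mu>2b$.

\emph{Uploads.} The graph is $\Gamma'$, constructed as in Appendix~\ref{app:server}. In place of \eqref{P4}, we require
\begin{equation}\label{P5}
\pE[g\,x_ax_{a'}]=0\quad\text{if }a\ne a'\text{ and }\pi(a)=\pi(a').
\end{equation}
Evaluation at the indicator of the true vertices shows that all of them are approved. We show that the program is infeasible if $a_0$ is an impostor.

For $u\in J'$, let $y^0_u$ be the variable of its true vertex and $y^1_u$ the sum of the variables of its impostors. Put $Y_i=\sum_uy^i_u$. By \eqref{P5}, we have $\pE[g(y_u^i)^2]=\pE[gy_u^i]$ and $\pE[gy_u^0y_u^1]=0$. In \eqref{P3}, drop the ports that are bad at $u$, which is allowed by \eqref{P2}, and apply ($*$) to the others. Summing over the vertices gives, for $i\in\{0,1\}$,
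\[
\pE[g\,(y^i)^T\Lambda y^i]=\pE\Big[g\sum_uy^i_u\sum_{w\sim u}(1-y^i_w)\Big]\le b\,\pE[gY_i].
\]
Since $\Lambda\succeq\mu(I-\mathbf 1\mathbf 1^T/n)$, the left side is at least $\mu\,\pE[g(Y_i-Y_i^2/n)]$ by \eqref{P1}. Letting $g$ run over the variables in $Y_{1-i}$, we get
\[
\pE[Y_{1-i}Y_i^2]\ge n(1-b/\mu)\,\pE[Y_0Y_1],\qquad i=0,1 .
\]
On the other hand, $\pE[g(1-y_u^0-y_u^1)]=\pE[g(1-y_u^0-y_u^1)^2]\ge0$. Summing over $u$ and over the monomials $g$ of $Y_0Y_1$ gives
\[
\pE[Y_0Y_1(Y_0+Y_1)]\le n\,\pE[Y_0Y_1].
\]
Hence $(1-2b/\mu)\,\pE[Y_0Y_1]\le0$, whereas $\pE[Y_0Y_1]\ge1$.

\emph{Precision.} Normalize $\xi$ and $\Omega$ to have unit coefficient vectors, and consider the largest violation of a constraint. It is a maximum of polynomially many linear functions and extreme eigenvalues. It is therefore convex on the cube of monomial values, in which we fix $\pE[x_vx_{a_0}]=1$. Its minimum is zero in the feasible cases above.

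Each infeasibility proof adds constraints with multipliers of total size polynomial in $Q$ and $\Delta$; note that $\mu\le2\Delta$ and $\operatorname{tr}\Lambda\le n\Delta$. The minimum violation in those cases is thus at least $(\mu-2b)(2Q\Delta)^{-C}$. The ellipsoid method~\cite{GLS} distinguishes the two cases in polynomial time. Votes on all other vertices may be arbitrary.\qed

\section{Proof of Theorem~\ref{thm:limits}}\label{app:limits}
Suppose a named port graph is covered by candidates that are connected through intersections. Run an emulation for $\mathcal C$ at every vertex, with default messages on unlinked ports. Each candidate sees a legitimate execution, so all vertices output the same roster and, later, the same vector. Two vertices cannot own the same entry, since they could upload different bits. Hence some execution has a roster at least as large as the whole graph.

(i) Apply this to the subgraph of $\Gamma$ induced by the roster of Theorem~\ref{thm:server}.

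(ii) Take a complete binary tree with $k=\lfloor M/3\rfloor$ levels and replace each tree node by a triangle. Attach a child triangle $\{x',y',z'\}$ to its parent $\{x,y,z\}$ by the links $xx'$, $yx'$, and $zy'$. Name each vertex by its level and its position in the triangle. All degrees are at most six. Along a root-to-leaf chain of triangles, the names are distinct and each vertex has at most one link leaving the chain.

Such a chain satisfies Assumption~\ref{as:graph}. A closed set that meets a triangle contains two of its vertices. If it misses a parent, then it misses $x'$, hence $y'$, hence the whole child. So every closed set contains two vertices of the root triangle. All chains share the root, and together they cover $3(2^k-1)\ge2^k$ vertices.

(iii) Take a two-way infinite row of copies of $G_0$, join consecutive copies by $b$-regular bipartite graphs, and repeat the names with period two. In the union of two consecutive copies, each vertex has $b$ outside links. The vectors that are constant on both copies form an invariant subspace of the Laplacian of this union, with eigenvalues $0$ and $2b$. On its orthogonal complement, all eigenvalues are at least $2b$ by the choice of $G_0$. Each such union is therefore a candidate, and the roster would have to be infinite.\qed

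\section{Proof of Theorem~\ref{thm:learn}}\label{app:learn}
(i) Each client uploads $\nabla\widehat f_j$, tabulated on a fine grid in the ball of radius $R$. Let $G_X$ be the average of the uploads of a set $X$. The server chooses $\widehat w$ and $H\in\mathcal H$ to minimize
\[
\rho(w,H):=\max_{H'\in\mathcal H}\|G_{H\cap H'}(w)\| .
\]
For $X=H\cap J'$, both $\|G_X(\widehat w)\|$ and $\|G_X(w^*)\|$ are at most $\rho(w^*,J')$. Strong convexity gives $\lambda\|\widehat w-w^*\|\le2\rho(w^*,J')$.

For a fixed set $X\subseteq J'$ of size $q$, the sub-Gaussian norm bound gives $\|G_X(w^*)\|^2\le C\sigma^2(P+\tau)/(qN)$ with probability at least $1-e^{-\tau}$. There are at most $(en/q)^q$ such sets, and an average over a larger set is an average of such averages. A union bound and Theorem~\ref{thm:server}(i) give \eqref{eq:rate1}.

(ii) Let $X$ be a closed set of size $q$, and attach to it a second copy of $J'\setminus X$. Either copy may be the Byzantine one. Let $f(w,z)=\frac\lambda2\|w\|^2-z^Tw$ with $z\sim\mathcal N(\theta,\sigma^2I)$, so that $w^*=\theta/\lambda$. Draw $\theta\sim\mathcal N(0,\sigma^2I/(qN))$. The adversary draws $\theta'$ from the posterior given the data of $X$, generates data from $\theta'$ for its copy, and follows the algorithm.

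The joint law is symmetric in the two copies, so the same execution arises with either one nonfaulty. The vector $\theta-\theta'$ has law $\mathcal N(0,\sigma^2I/(qN))$, and its squared norm is at least $\sigma^2P/(4qN)$ with probability at least $1/2$. Any output of a node in $X$ is at distance at least $\|\theta-\theta'\|/(2\lambda)$ from one of the two minimizers. In one of the two scenarios, the stated error therefore occurs with probability at least $1/4$. For large $R$, the prior puts mass at most $1/20$ on $\|w^*\|>R$.

(iii) Use the server of Theorem~\ref{thm:poly}, whose roster has size between $n$ and $(1+\gamma)n$. The rest follows the server-based analyses of~\cite{SuXu,DKP}. We use the Euclidean filter of~\cite{SCV}. If a fraction at least $1-\epsilon\ge3/4$ of given points has covariance at most $\sigma_0^2I$, this deterministic polynomial-time algorithm returns the mean of those points to within $C\sigma_0\sqrt\epsilon$.

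Put $g_j=\nabla\widehat f_j(w^*)$, and define
\[
s^2=\frac{\sigma^2}{N}\Big(1+\frac P{\gamma n}\Big),\qquad\tau=\frac s{\sqrt\gamma}.
\]
Let $\psi$ denote clipping to $[-\tau,\tau]$. With probability at least $1-\delta$, every unit vector $u$ satisfies
\begin{equation}\label{eq:clip}
\Big|\frac1n\sum_{j\in J'}\psi(u^Tg_j)\Big|\le Cs\sqrt\gamma,\quad\frac1n\sum_{j\in J'}\psi(u^Tg_j)^2\le Cs^2 .
\end{equation}
Indeed, the two expectations are at most $s^2/\tau$ and $s^2$ in absolute value. By symmetrization and contraction, the expected uniform deviations are at most $C\sigma\sqrt{P/(nN)}\le Cs\sqrt\gamma$ and $\tau$ times this amount. Bousquet's inequality~\cite{BLM}, with $\log(2/\delta)\le\gamma n$, adds at most $C(s\sqrt\gamma+\tau\gamma)$ and $\tau$ times this amount. We work on the event \eqref{eq:clip}, which does not depend on the attack.

Let $\Theta\succeq0$ have trace one, and let $\zeta\sim\mathcal N(0,\Theta)$. Then
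\begin{align*}
\min\{g_j^T\Theta g_j,\tau^2\}&\le4\,\mathbb E_\zeta\,\psi(\zeta^Tg_j)^2,\\
\psi(\zeta^Tg_j)^2&\le(1+\|\zeta\|^2)\,\psi(\zeta^Tg_j/\|\zeta\|)^2 .
\end{align*}
Thus $\frac1n\sum_j\min\{g_j^T\Theta g_j,\tau^2\}\le C_1s^2$. In particular, at most $C_1\gamma n$ indices have $g_j^T\Theta g_j>\tau^2$. By the minimax theorem, there are weights $\omega_j\in[0,1]$ with $\sum_j(1-\omega_j)\le C_1\gamma n$ and $\frac1n\sum_j\omega_jg_jg_j^T\preceq C_1s^2I$.

The set $K=\{j:\omega_j\ge1/2\}$ omits at most $2C_1\gamma n$ nonfaulty nodes, and $\frac1n\sum_{j\in K}g_jg_j^T\preceq2C_1s^2I$. Since $|a-\psi(a)|\le a^2/\tau$, \eqref{eq:clip} also gives
\[
\Big\|\frac1n\sum_{j\in K}g_j\Big\|\le Cs\sqrt\gamma+2C_1\gamma\tau+\frac{2C_1s^2}{\tau}=\mathcal O(s\sqrt\gamma).
\]

Let $\widehat f_K$ be the average empirical risk over $K$. Start from $w_0=0$ and $R_0=R$, and suppose $\|w_i-w^*\|\le R_i$. The gradients uploaded by $K$ at $w_i$ have covariance at most $C(s+LR_i)^2I$, and they form a fraction $1-\mathcal O(\gamma)$ of the roster. The server knows $s$ up to a constant factor from $|S|$. The filter therefore returns $\widehat g$ with
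\[
\|\widehat g-\nabla\widehat f_K(w_i)\|\le C\sqrt\gamma\,(s+LR_i).
\]
Set $w_{i+1}=w_i-\widehat g/L$. An exact gradient step on $\widehat f_K$ is a $(1-\lambda/L)$-contraction, and $\|\nabla\widehat f_K(w^*)\|\le Cs\sqrt\gamma$. For small enough $c$, it follows that
\[
\|w_{i+1}-w^*\|\le R_{i+1}:=\Big(1-\frac\lambda{2L}\Big)R_i+\frac{Cs\sqrt\gamma}{L}.
\]
Solving this recursion gives \eqref{eq:rate2}.\qed

\begin{thebibliography}{99}
\bibitem{LSP} L. Lamport, R. Shostak, and M. Pease, ``The Byzantine generals problem,'' \emph{ACM Trans. Program. Lang. Syst.}, 1982.
\bibitem{ByRDiE} Z. Yang and W. U. Bajwa, ``ByRDiE: Byzantine-resilient distributed coordinate descent for decentralized learning,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, 2019, arXiv:1708.08155.
\bibitem{VTL} N. H. Vaidya, L. Tseng, and G. Liang, ``Iterative approximate Byzantine consensus in arbitrary directed graphs,'' in \emph{Proc. PODC}, 2012.
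\bibitem{TVgen} L. Tseng and N. H. Vaidya, ``Iterative approximate Byzantine consensus under a generalized fault model,'' in \emph{Proc. ICDCN}, 2013.
\bibitem{LeBlanc} H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, ``Resilient asymptotic consensus in robust networks,'' \emph{IEEE J. Sel. Areas Commun.}, 2013.
\bibitem{BRIDGE} C. Fang, Z. Yang, and W. U. Bajwa, ``BRIDGE: Byzantine-resilient decentralized gradient descent,'' arXiv:1908.08098.
\bibitem{He} L. He, S. P. Karimireddy, and M. Jaggi, ``Byzantine-robust decentralized learning via ClippedGossip,'' arXiv:2202.01545.
\bibitem{Gaucher} R. Gaucher, A. Dieuleveut, and H. Hendrikx, ``Unified breakdown analysis for Byzantine robust gossip,'' in \emph{Proc. ICML}, 2025.
\bibitem{Alistarh} D. Alistarh, Z. Allen-Zhu, and J. Li, ``Byzantine stochastic gradient descent,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{SuXu} L. Su and J. Xu, ``Securing distributed gradient descent in high dimensional statistical learning,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 2019.
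\bibitem{Zhu} B. Zhu, L. Wang, Q. Pang, S. Wang, J. Jiao, D. Song, and M. I. Jordan, ``Byzantine-robust federated learning with optimal statistical rates,'' in \emph{Proc. AISTATS}, 2023.
\bibitem{Dolev} D. Dolev, ``The Byzantine generals strike again,'' \emph{J. Algorithms}, 1982.
\bibitem{TVexact} L. Tseng and N. H. Vaidya, ``Exact Byzantine consensus in directed graphs,'' arXiv:1208.5075.
\bibitem{VT26} N. H. Vaidya and L. Tseng, ``Byzantine consensus in directed graphs with message authentication,'' arXiv:2605.11309.
\bibitem{OB} M. Okun and A. Barak, ``Efficient algorithms for anonymous Byzantine agreement,'' \emph{Theory Comput. Syst.}, 2008.
\bibitem{DPPU} C. Dwork, D. Peleg, N. Pippenger, and E. Upfal, ``Fault tolerance in networks of bounded degree,'' \emph{SIAM J. Comput.}, 1988.
\bibitem{Upfal} E. Upfal, ``Tolerating a linear number of faults in networks of bounded degree,'' \emph{Inform. Comput.}, 1994.
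\bibitem{BM} M. Bafna and D. Minzer, ``Constant degree networks for almost-everywhere reliable transmission,'' arXiv:2501.00337.
\bibitem{ADP} J. Augustine, F. Dufoulon, and G. Pandurangan, ``Fully-distributed Byzantine agreement in sparse networks,'' arXiv:2410.20865.
\bibitem{Sybil} H. Yu, P. B. Gibbons, M. Kaminsky, and F. Xiao, ``SybilLimit: A near-optimal social network defense against Sybil attacks,'' in \emph{Proc. IEEE Symp. Security and Privacy}, 2008.
\bibitem{PP} A. Pelc and D. Peleg, ``Broadcasting with locally bounded Byzantine faults,'' \emph{Inform. Process. Lett.}, 2005.
\bibitem{PPS} A. Pagourtzis, G. Panagiotakos, and D. Sakavalas, ``Reliable broadcast with respect to topology knowledge,'' \emph{Distrib. Comput.}, 2017.
\bibitem{CFN} B. Charron-Bost, M. F\"ugger, and T. Nowak, ``Fast, robust, quantizable approximate consensus,'' in \emph{Proc. ICALP}, 2016.
\bibitem{DFFLS} D. Dolev, M. J. Fischer, R. Fowler, N. A. Lynch, and H. R. Strong, ``An efficient algorithm for Byzantine agreement without authentication,'' \emph{Inform. Control}, 1982.
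\bibitem{DV} G. A. Di Luna and G. Viglietta, ``Computing in anonymous dynamic networks is linear,'' in \emph{Proc. FOCS}, 2022.
\bibitem{FLM} M. J. Fischer, N. A. Lynch, and M. Merritt, ``Easy impossibility proofs for distributed consensus problems,'' \emph{Distrib. Comput.}, 1986.
\bibitem{Lasserre} J. B. Lasserre, ``Global optimization with polynomials and the problem of moments,'' \emph{SIAM J. Optim.}, 2001.
\bibitem{Arora} S. Arora, S. Khot, A. Kolla, D. Steurer, M. Tulsiani, and N. Vishnoi, ``Unique games on expanding constraint graphs are easy,'' in \emph{Proc. STOC}, 2008.
\bibitem{HM} M. Hirt and U. Maurer, ``Player simulation and general adversary structures in perfect multiparty computation,'' \emph{J. Cryptology}, 2000.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{DKP} I. Diakonikolas, D. M. Kane, and A. Pensia, ``Outlier robust mean estimation with subgaussian rates via stability,'' in \emph{Proc. NeurIPS}, 2020.
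\bibitem{SCV} J. Steinhardt, M. Charikar, and G. Valiant, ``Resilience: A criterion for learning in the presence of arbitrary outliers,'' in \emph{Proc. ITCS}, 2018, arXiv:1703.04940.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013, Chs.~11--12.
\end{thebibliography}

\end{document}
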